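\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Subsidy Bound for Weighted Envy-Freeness With Additive Valuations and Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among agents with additive valuations and positive integer weights $w_1\le\dots\le w_n$, whose sum is $W$. Klein Elmalem, Gonen and Segal-Halevi proved that iterated matching finds, in polynomial time, an allocation that becomes \textbf{weighted-envy-free (WEF)} with a subsidy of at most $w_iV$ to each agent $i$ and at most $(W-w_1)V$ in total. Here $V$ is the largest value of an item.

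We give a short, self-contained proof of this theorem by writing the subsidies down. Agent $i$ is granted $w_iV$, and pays for each of her items its marginal contribution to the matching in which she received it. One classical inequality about these prices shows both that nobody is envious and that nobody overspends. The proof needs no envy graph, no characterization of envy-freeability and no modified valuations.
\end{abstract}

\section{Introduction}

Partners who own different numbers of shares in a firm will judge a division of its assets by what each of them receives per share. The division is \emph{weighted-envy-free (WEF)} if no partner thinks that another one does better by this measure. Indivisible assets can make this impossible, so one adds money, called a \emph{subsidy}, and asks how much is needed.

The main theorem of Klein Elmalem, Gonen and Segal-Halevi \cite[Section 3.2]{KGS} bounds this amount for additive valuations and integer weights. Their algorithm works in rounds. In each round every agent $i$ receives $w_i$ of the remaining items, chosen so that the total value is as large as possible. If no item is worth more than $V$, a subsidy of at most $w_iV$ to each agent $i$ then removes all weighted envy.

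Their analysis first shows that the subsidies exist and are given by longest paths in an envy graph, and then estimates these paths. We use a rule that can be checked directly:
\begin{quote}
Grant each agent $V$ per share. Whenever she receives an item, charge her the amount by which the optimal value of that round would fall if the item were withdrawn. Her subsidy is what is left of her grant.
\end{quote}

\begin{example}\label{ex:intro}
Let $w_1=1$ and $w_2=2$, and let the values be
\[
\begin{array}{c|cccc}
 & o_1&o_2&o_3&o_4\\ \hline
v_1&6&4&3&2\\
v_2&5&4&3&1
\end{array}
\]
Here $V=6$, so the grants are $6$ and $12$. The first round gives $o_1$ to agent 1 and $o_2,o_3$ to agent 2, for a value of $13$. Without $o_1$, $o_2$ or $o_3$, the optimum would be $9$, $10$ or $11$, so these items cost $4$, $3$ and $2$. The second round gives $o_4$ to agent 1 at price $2$, and two worthless dummy items to agent 2. The subsidies are therefore $0$ and $7$. Per share, agent 1 values her own items and money at $8$ and those of agent 2 at $7$. Agent 2 values her own at $7$ and those of agent 1 at $6$. Neither is envious.
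\end{example}

\subsection{Related Work}

\paragraph{Equal entitlements.}
Halpern and Shah \cite{HS} showed that subsidies can remove all envy exactly when the envy graph has no positive cycle, and that the least subsidies are then the weights of longest paths. Brustle et al.\ \cite{BDNSV} proved that, for additive goods, iterated matching needs at most $V$ per agent. Their proof passes through a modified valuation profile.

The simplest earlier proof that we know, and the closest to ours, is by Lu, Mackenzie and Suzuki \cite[Proposition 3.1]{LMS}; it also permits some negative values. They exclude positive cycles by permuting each round's items, bound each round's contribution to a path by shifting items along the path, and then apply the results of \cite{HS}. Their bounds telescope because the items of the next round were already available in the current one. We use the same idea, which is also present in \cite{BDNSV}.

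\paragraph{Different entitlements.}
The theorem and the algorithm studied here are from \cite{KGS}; the bound also appears in the combined paper \cite{KAG}. The proof in \cite{KGS} extends the characterization of \cite{HS} and the modified valuations of \cite{BDNSV} to weights, using random exchanges of items and an analysis of three cases.

\paragraph{Prices.}
Lemma~\ref{lem:prices} is classical. Equilibrium prices for an optimal matching exist by Shapley and Shubik \cite{SS}. For their relation to marginal contributions, see Leonard \cite{Leonard} and Gul and Stacchetti \cite{GS}. We prove the lemma in full, using the standard splitting of a bipartite graph into matchings, which goes back to K\H{o}nig \cite{Konig}.

Charging payments against an upfront grant is also a known device. Goko et al.\ \cite{Goko} do this with VCG payments and a grant proportional to the number of items, and \cite[Theorem 4.3]{KAG} gives a weighted version. Dupr\'e la Tour and Suzuki \cite{DS} and Wu \cite{Wu} obtain subsidies from prices of whole bundles.

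\subsection{Our Results}

We reprove the main theorem of \cite{KGS} under its original assumptions, namely non-negative additive valuations and integer weights (Theorem~\ref{thm:main}). The proof covers the same algorithm with any tie-breaking, both subsidy bounds, and the polynomial running time. The refinement by the greatest common divisor of the weights follows as in \cite{KGS} (Corollary~\ref{cor:gcd}).

Our contribution is to price single items, round by round. Both halves of the theorem then come from one inequality, \eqref{eq:average} below, which compares an agent's items in a round with any set of items available in that round. Applied to another agent's items, it gives WEF. Applied to her own items of the next round, it shows that her grant suffices. Table~\ref{tab:compare} lists what this saves. The proof in \cite{LMS} could be carried over to integer weights by splitting agents into copies and averaging, but it would keep all the steps in its column.

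\begin{table}[ht]
\centering
\small
\caption{Ingredients of three analyses of iterated matching for additive valuations. All three use a telescoping sum over the rounds.}
\label{tab:compare}
\medskip
\begin{tabular}{llll}
\toprule
 & Original \cite{KGS} & Lu et al.\ \cite{LMS} & \textbf{This paper}\\
\midrule
Weights & integer & equal & integer\\
Envy-graph characterization & needed & needed & not needed\\
Modified valuations & needed & not needed & not needed\\
Exchange arguments & cycles, then three cases & permutations, then paths & one\\
Subsidies given by & longest paths & longest paths & formula \eqref{eq:subsidy}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\paragraph{Agents and valuations.}
Let $N=\{1,\dots,n\}$ be the agents and let $M$ be a set of $m\ge1$ items. Agent $i$ has a value $v_i(o)\ge0$ for each item $o$, and $V:=\max_{i,o}v_i(o)$. Values and prices of sets are additive; for instance, $v_i(S)=\sum_{o\in S}v_i(o)$. An \emph{allocation} is a partition $A=(A_1,\dots,A_n)$ of $M$ into possibly empty bundles. We write $O-o$ for $O\setminus\{o\}$.

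\paragraph{Entitlements.}
The weights are positive integers $w_1\le\dots\le w_n$, and $W:=\sum_i w_i$. In statements about running time, the values are rational and all numbers, including the weights, are written in binary.

\paragraph{Envy.}
An allocation $A$ together with subsidies $\mathbf{s}\in\mathbb{R}_{\ge0}^n$ is \emph{WEF} if
\begin{equation}\label{eq:wef}
\frac{v_i(A_i)+s_i}{w_i}\;\ge\;\frac{v_i(A_j)+s_j}{w_j}\qquad\text{for all } i,j\in N.
\end{equation}
If such subsidies exist, $A$ is \emph{WEF-able}.

\paragraph{Matchings.}
Agent $i$ has $w_i$ \emph{seats}. A \emph{matching in} a set of items $O$ is a set of disjoint edges between seats and items of $O$. An edge from a seat of $i$ to an item $o$ \emph{gives} $o$ to $i$, and has value $v_i(o)$. Let $F(O)$ be the largest total value of a matching in $O$. Since values are non-negative, $F(O)$ is attained by a matching with $\min(W,|O|)$ edges. Adding or removing \emph{dummy items}, which all agents value at $0$, does not change $F$.

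\section{WEF Solutions for General Additive Valuations}

\subsection{A given matching: item prices}

In an optimal matching, every agent holds only items that are best buys for her at the following prices.

\begin{lemma}\label{lem:prices}
Let $\mu$ be a matching in $O$ of value $F(O)$, and put $p(o):=F(O)-F(O-o)$ for $o\in O$.
\begin{enumerate}[label=(\alph*)]
\item All prices are non-negative, and items not used by $\mu$ have price $0$.
\item If $\mu$ gives $a$ to $i$, then $p(a)\le v_i(a)$.
\item If $\mu$ gives $a$ to $i$, then $v_i(a)-p(a)\ge v_i(b)-p(b)$ for every $b\in O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Removing an item cannot increase $F$, and it costs $\mu$ only the edge at that item, if there is one. This gives (a) and (b).

For (c), let $b\ne a$ and let $\nu$ be a matching in $O-b$ of value $F(O-b)$. Take the edges of $\mu$ and $\nu$ together, keeping both copies of a common edge, and redirect the edge of $\mu$ at $a$ so that it joins the same seat to $b$. Since $\nu$ misses $b$, all degrees in this bipartite multigraph are at most $2$, and the degree of $a$ is at most $1$. The components are thus paths and even cycles. Taking alternate edges splits them into two matchings, one of which misses $a$. Comparing total values,
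\[
F(O)+F(O-b)-v_i(a)+v_i(b)\;\le\;F(O)+F(O-a),
\]
which rearranges to (c).
\end{proof}

\subsection{Computing the allocation and the subsidies}

Algorithm~\ref{alg:matching} is the algorithm of \cite{KGS}, except that the dummy items are present from the start and not just in the last round. As they do not change $F$, every run of the original algorithm is a run of this one.

\begin{algorithm}[ht]
\caption{Iterated matching for additive valuations and integer weights}
\label{alg:matching}
\begin{algorithmic}[1]
\State $T\gets\lceil m/W\rceil$; let $O_1$ consist of $M$ and $TW-m$ dummy items
\For{$t=1,\dots,T$}
\State Choose a matching in $O_t$ of value $F(O_t)$ that fills all $W$ seats
\State For each $i\in N$, let $A_i^t$ be the set of $w_i$ items that it gives to $i$
\State $O_{t+1}\gets O_t\setminus\bigcup_{i}A_i^t$
\EndFor
\State \Return $A$, where $A_i=M\cap\bigcup_t A_i^t$
\end{algorithmic}
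\end{algorithm}

\begin{theorem}[Klein Elmalem, Gonen and Segal-Halevi \cite{KGS}]\label{thm:main}
Suppose that the valuations are non-negative and additive and the weights are positive integers. Then every output $A$ of Algorithm~\ref{alg:matching} can be made WEF with a subsidy of at most $w_iV$ to each agent $i$ and at most $(W-w_1)V$ in total. Such an allocation and its subsidies can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $p_t(o):=F(O_t)-F(O_t-o)$ for $o\in O_t$, and define
\begin{equation}\label{eq:subsidy}
s_i:=w_iV-\sum_{t=1}^T p_t(A_i^t).
\end{equation}
For any non-empty $S\subseteq O_t$, averaging Lemma~\ref{lem:prices}(c) over $a\in A_i^t$ and $b\in S$ gives
\begin{equation}\label{eq:average}
\frac{v_i(A_i^t)-p_t(A_i^t)}{w_i}\;\ge\;\frac{v_i(S)-p_t(S)}{|S|}.
\end{equation}

\emph{No envy.} Take $S=A_j^t$, which has $w_j$ items. Summing \eqref{eq:average} over $t$ and adding $V$ to both sides gives \eqref{eq:wef}.

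\smallskip
\emph{No overspending.} For $t<T$ take $S=A_i^{t+1}$. These $w_i$ items are unused in round $t$, so $p_t(S)=0$ and \eqref{eq:average} becomes
\[
p_t(A_i^t)\;\le\;v_i(A_i^t)-v_i(A_i^{t+1}).
\]
Also $p_T(A_i^T)\le v_i(A_i^T)$ by Lemma~\ref{lem:prices}(b). Hence $0\le\sum_t p_t(A_i^t)\le v_i(A_i^1)\le w_iV$, that is, $0\le s_i\le w_iV$.

\smallskip
\emph{Total subsidy.} Let $\delta:=\min_j s_j/w_j\ge0$, and replace each $s_i$ by $s_i-w_i\delta$. Both sides of \eqref{eq:wef} fall by $\delta$, each subsidy stays in $[0,w_iV]$, and one of them becomes $0$. The total is then at most $(W-w_1)V$.

\smallskip
\emph{Running time.} An optimal matching in a set of real items is given by an integral minimum-cost maximum flow, which can be found in polynomial time \cite{GT}. The network has an arc of capacity $\min(w_i,m)$ from the source to each agent $i$, a unit arc of cost $-v_i(o)$ from $i$ to each item $o$, and a unit arc from each item to the sink. Arcs at the source and the sink cost $0$. We leave the dummy items for the last round; they have price $0$ and need not be stored. One flow per round finds $A$, and one more per real item finds its price in the round in which it is allocated. This makes $T+m\le2m$ flow computations.
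\end{proof}

\begin{corollary}[\cite{KGS}]\label{cor:gcd}
Under the same assumptions, let $d=\gcd(w_1,\dots,w_n)$. One can compute in polynomial time an allocation and subsidies that are WEF, with at most $w_iV/d$ paid to each agent $i$ and at most $(W-w_1)V/d$ paid in total.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the weights $w_i/d$, which define the same condition \eqref{eq:wef}.
\end{proof}

\begin{remark}
Our subsidies need not be the least ones for $A$: in Example~\ref{ex:intro}, a subsidy of $5$ to agent 2 is enough. The coordinatewise least subsidies, which are the ones paid in \cite{KGS}, are at most ours and so satisfy the same bounds.
\end{remark}

\section{Conclusions And Future Work}

For additive goods and integer weights, the subsidy bound follows from treating each round of iterated matching as a market. No agent is envious, because all face the same prices. No agent overspends, because her payments add up to at most the value of her first-round items.

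We have not revisited the separate algorithms of \cite{KGS} for identical and binary valuations. Nor have we narrowed the gap between Corollary~\ref{cor:gcd} and the lower bound $(W/w_1-1)V$ shown there. The proof uses integer weights only so that each round can hand out items in exact proportion to them. It would be interesting to know whether prices also give good bounds for shorter rounds that are only approximately proportional.

\begin{thebibliography}{99}

\bibitem{BDNSV}
J.~Brustle, J.~Dippel, V.~V. Narayan, M.~Suzuki and A.~Vetta.
One dollar each eliminates envy.
In \emph{Proceedings of the 21st ACM Conference on Economics and Computation}, pages 23--39, 2020.

\bibitem{DS}
M.~Dupr\'e la Tour and M.~Suzuki.
Subquadratic subsidies for nonnegative or nonpositive valuations.
arXiv:2609.08272, 2026.

\bibitem{Goko}
H.~Goko, A.~Igarashi, Y.~Kawase, K.~Makino, H.~Sumita, A.~Tamura, Y.~Yokoi and M.~Yokoo.
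Fair and truthful mechanism with limited subsidy.
arXiv:2105.01801, 2021.

\bibitem{GT}
A.~V. Goldberg and R.~E. Tarjan.
Finding minimum-cost circulations by canceling negative cycles.
\emph{Journal of the ACM}, 36(4):873--886, 1989.

\bibitem{GS}
F.~Gul and E.~Stacchetti.
Walrasian equilibrium with gross substitutes.
\emph{Journal of Economic Theory}, 87(1):95--124, 1999.

\bibitem{HS}
D.~Halpern and N.~Shah.
Fair division with subsidy.
In \emph{Proceedings of the 12th International Symposium on Algorithmic Game Theory}, pages 374--389, 2019.

\bibitem{KAG}
N.~Klein Elmalem, H.~Aziz, R.~Gonen, X.~Huang, K.~Kimura, I.~Saha, E.~Segal-Halevi, Z.~Sun, M.~Suzuki and M.~Yokoo.
Whoever said money won't solve all your problems? Weighted envy-free allocation with subsidy.
arXiv:2502.09006, 2025.

\bibitem{KGS}
N.~Klein Elmalem, R.~Gonen and E.~Segal-Halevi.
Weighted envy freeness with bounded subsidies.
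arXiv:2411.12696, 2024.

\bibitem{Konig}
D.~K\H{o}nig.
\"Uber Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre.
\emph{Mathematische Annalen}, 77:453--465, 1916.

\bibitem{Leonard}
H.~B. Leonard.
Elicitation of honest preferences for the assignment of individuals to positions.
\emph{Journal of Political Economy}, 91(3):461--479, 1983.

\bibitem{LMS}
X.~Lu, S.~Mackenzie and M.~Suzuki.
Optimal subsidy bounds for goods and chores: One dollar each suffices.
arXiv:2607.10089, 2026.

\bibitem{SS}
L.~S. Shapley and M.~Shubik.
The assignment game I: The core.
\emph{International Journal of Game Theory}, 1:111--130, 1971.

\bibitem{Wu}
Z.~Wu.
Asymptotic subsidies for envy-free allocation.
arXiv:2610.10272, 2026.

\end{thebibliography}

\end{document}
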